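\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Worst-Case Complexity of Simplex Branching\\ for a Class of Non-Convex QCQP Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic function with $r$ negative eigenvalues can be minimized over a convex set by branching in $r$ dimensions. This article studies the cost of doing so by longest-edge bisection of simplices, as in the algorithm OSSBBA of Zhang, Gao, Liu and Huang. The relaxation in that algorithm is accurate to second order, which suggests $\epsilon^{-r/2}$ iterations, while the published bound is of order $\epsilon^{-r}$. First, we prove an upper bound of order $\epsilon^{-1.41(r+1)}$, where Kearfott's classical diameter estimate gives $\epsilon^{-2.41r}$. Next, we show that $\epsilon^{-(1-o(1))r}$ iterations can occur with the initial simplex that the algorithm prescribes. Finally, for general initial simplices and every sufficiently large fixed $r$, we show that the worst case is at least $\epsilon^{-(1+\eta_0)r}$ with an absolute constant $\eta_0>0$. Thus longest-edge bisection can need more than the square of the number of simplices that suffices for a cyclic bisection rule.
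\end{abstract}

\section{Introduction}
We are concerned with the quadratically constrained quadratic program
$$
({\rm QCQP})\left\{
\begin{aligned}
&\min ~\phi(x)=x^TQx+q^Tx\\
&~{\rm s.t.}~~x\in \mathcal{X},
\end{aligned}
\right.$$
where $\mathcal X\subset\mathbb R^n_+$ is a compact set with interior points, given by linear and convex quadratic inequalities, and the symmetric matrix $Q$ has $r$ negative eigenvalues. The eigenvalue decomposition gives $\phi(x)=f_0(x)-\|Cx\|^2$ with $f_0$ convex and $C\in\mathbb R^{r\times n}$.

The problem is NP-hard already for $r=1$ \cite{PV}. Nevertheless, for fixed $r$, rectangular subdivision of the range of $Cx$ finds an $\epsilon$-optimal solution with $O(\epsilon^{-r/2})$ convex subproblems \cite{Vav,Luo}. Zhang, Gao, Liu and Huang \cite{ZGLH} proposed a simplicial method, OSSBBA, which keeps only $r+1$ cuts for each simplex and branches by longest-edge bisection. Their Theorem 4 states an iteration bound of order $\epsilon^{-r}$. Its proof has two weaknesses that act in opposite directions. The gap of the relaxation is estimated only to first order, which doubles the exponent. On the other hand, the simplices are counted by comparing volumes, and this bounds their number from below rather than from above. It is therefore natural to ask whether the true order is $\epsilon^{-r/2}$, $\epsilon^{-r}$, or something larger.

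The answer depends on the number of simplices of diameter greater than $\delta$ that longest-edge bisection produces from an $r$-simplex of diameter one. For a fixed triangle this number is $O(\delta^{-2})$, because only finitely many shapes occur \cite{Sty,Adl}. In general, Kearfott \cite{Kea} proved that $j$ successive bisections leave a diameter of at most $(\sqrt3/2)^{\lfloor j/r\rfloor}$. This bounds the number by $2^r\delta^{-4.82r}$, and we know of no better estimate that holds in all dimensions. The size of the tree of a regular simplex has been studied computationally in \cite{Apa,Sal}. More recently, Korotov \cite{Kor}, Adiprasito, Kalmanovich and Solomon \cite{AKS}, and Korotov and K\v r\'\i\v zek \cite{KK} constructed branches along which the simplices degenerate. These results concern single branches and do not count the simplices in the tree.

In this paper, we show that for all large $r$ the worst case lies between $\delta^{-2(1+\eta_0)r}$ and $(2\delta^{-2.82})^{r+1}$. The same bounds, with $\delta=\sqrt\epsilon$, hold for the iterations of OSSBBA started from a general simplex (Theorems \ref{upper} and \ref{general}). For the particular initial simplex prescribed in \cite{ZGLH}, we obtain $\epsilon^{-(1-\eta)r}$ iterations for any $\eta>0$, down to tolerances exponentially small in $r$ (Theorem \ref{corner}). All these bounds hold however ties between longest edges are broken. The loss is due to the branching rule alone, since another bisection rule gives $O(\epsilon^{-r/2})$ iterations with the same relaxation.

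The upper and lower bounds rest on one quantity. Every new vertex has two parents, the endpoints of the bisected edge, and we count its lines of ancestry. If no vertex has more than $N$ such lines, the tree has at most $N^{r+1}$ leaves. Conversely, $N$ lines from one initial vertex produce $N^M$ simplices once $M$ further vertices are placed near it.

The article is organized as follows. Section 2 estimates the gap of the relaxation. Section 3 recalls the algorithm and proves the upper bound. Section 4 constructs the worst-case instances, and Section 5 states what remains open.

\section{Relaxation}
For $\lambda\in\mathbb R^r$, let $\mu_\lambda$ and $x_\lambda$ be the optimal value and an optimal solution of
$$({\rm CP}_\lambda):\quad\min_{x\in\mathcal X}\ \{f_0(x)-2\lambda^TCx\}.$$
Let $S$ be an $r$-simplex with vertices $v^1,\dots,v^{r+1}$ and diameter $d(S)$, and let $\triangle_r$ be the standard simplex. The lower bound of \cite{ZGLH} for $\phi$ on $\{x\in\mathcal X:Cx\in S\}$ is
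\begin{equation}\label{LP}
\begin{aligned}
LB(S):=&\min~y_0-\sum_jw_j\|v^j\|^2\\
&~{\rm s.t.}~~y_0-2(v^j)^Ty\ge\mu_{v^j},\quad j=1,\dots,r+1,\\
&\qquad y=\sum_jw_jv^j,\quad w\in\triangle_r.
\end{aligned}
\end{equation}
As is usual for secant relaxations of a quadratic, its gap is of second order.

\begin{lemma}\label{gap}
$LB(S)\ge\min_j\phi(x_{v^j})-d(S)^2$.
\end{lemma}
\begin{proof}
We have $\mu_\lambda+\|\lambda\|^2=\phi(x_\lambda)+\|\lambda-Cx_\lambda\|^2\ge\phi(x_\lambda)$. Averaging the constraints of (\ref{LP}) with the weights $w_j$ shows that the objective is at least
$$\min_j\phi(x_{v^j})-2\Big(\sum_jw_j\|v^j\|^2-\|y\|^2\Big)=\min_j\phi(x_{v^j})-\sum_{i,j}w_iw_j\|v^i-v^j\|^2.$$
The last sum is at most $d(S)^2$.
\end{proof}

For a full-dimensional polytope $G\subset\mathbb R^r_+$, consider the instance
$${\rm QCQP}(G):\quad\min\Big\{t+s^2-\|y\|^2:\ y\in G,\ 0\le s\le1,\ \|y\|^2\le t\le1+\max_{z\in G}\|z\|^2\Big\}.$$
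Here $Cx=y$, the optimal value is $0$, and $\mu_\lambda=\dist(\lambda,G)^2-\|\lambda\|^2$.

\begin{lemma}\label{flat}
If $S$ contains points $a,b$ whose midpoint is within distance $\tau$ of $G$, then for ${\rm QCQP}(G)$ we have $LB(S)\le-\frac14\|a-b\|^2+2\tau d(S)+\tau^2$.
\end{lemma}
\begin{proof}
Take $y=(a+b)/2$ and $y_0=\|y\|^2+2\tau d(S)+\tau^2$. The $j$th constraint reads $y_0-\|y\|^2+\|y-v^j\|^2\ge\dist(v^j,G)^2$, and it holds because $\dist(v^j,G)\le\|y-v^j\|+\tau$. The vector $w$ is the mean of the barycentric coordinates of $a$ and $b$. By convexity, $\sum_jw_j\|v^j\|^2\ge\frac12(\|a\|^2+\|b\|^2)=\|y\|^2+\frac14\|a-b\|^2$.
\end{proof}

\section{Algorithm}
\subsection{Simplicial branch-and-bound algorithm}
To bisect a simplex, one chooses a longest edge $\{a,b\}$ and forms two children by replacing either $a$ or $b$ with the midpoint $m$. Repeating this indefinitely, with any choices among tied edges, gives a \emph{bisection tree}. For every point $v$,
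\begin{equation}\label{median}
\|m-v\|^2=\tfrac12\|a-v\|^2+\tfrac12\|b-v\|^2-\tfrac14\|a-b\|^2.
\end{equation}

\medskip
\noindent\textbf{Algorithm} (OSSBBA \cite{ZGLH})

\noindent\textbf{Step 0 (Initialization).} Take an $r$-simplex $S_0\supseteq C\mathcal X$ and put it in a list. Solve ${\rm CP}_v$ at its vertices $v$, and let $UB$ be the least value $\phi(x_v)$.

\noindent\textbf{Step 1 (Termination).} Stop if $UB-LB(S)\le\epsilon$ for all $S$ in the list.

\noindent\textbf{Step 2 (Subdivision).} Remove a simplex with least $LB$ from the list and bisect it. Solve ${\rm CP}_m$ at the new midpoint and set $UB:=\min\{UB,\phi(x_m)\}$.

\noindent\textbf{Step 3 (Deletion).} Add to the list the children $S$ with $UB-LB(S)>\epsilon$, and return to Step 1.

\medskip
The algorithm is correct for every $S_0\supseteq C\mathcal X$. The choice made in \cite{ZGLH} is the \emph{corner simplex}, with vertices $\underline y$ and $\underline y+r(\overline y_i-\underline y_i)e_i$, $i=1,\dots,r$, where $[\underline y,\overline y]$ is the bounding box of $C\mathcal X$. We extend the bisections of a run arbitrarily to a full bisection tree.

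\subsection{An upper bound on the number of iterations}
Let $\theta=\ln(3/2)/\ln(4/3)=1.4094\ldots$

\begin{theorem}\label{upper}
For $0<\delta\le d(S_0)$, every bisection tree of an $r$-simplex $S_0$ has fewer than $\big(2(d(S_0)/\delta)^{2\theta}\big)^{r+1}$ simplices of diameter greater than $\delta$. Consequently, for $\epsilon\le d(S_0)^2$, the number of iterations of {\rm OSSBBA} is less than
$$\Big(2\big(d(S_0)^2/\epsilon\big)^{\theta}\Big)^{r+1}.$$
\end{theorem}
\begin{proof}
By Lemma \ref{gap}, the algorithm bisects only simplices with $d(S)^2>\epsilon$. It is therefore enough to prove the first assertion, and we may assume $d(S_0)=1$.

Give the vertices of $S_0$ the weight $\psi=1$. When an edge $\{a,b\}$ of squared length $\ell$ is bisected, the old vertices keep their weights, and in both children the midpoint receives
$$\psi(m)=\ell^{-\theta}+\tfrac12\big(\psi(a)+\psi(b)\big).$$
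Put $\Psi(s,t)=t^{-\theta}(6-4s/t)$. We claim that any two distinct vertices $u,v$ of a simplex $S$ in the tree satisfy
\begin{equation}\label{inv}
\psi(u)+\psi(v)\le\Psi(\|u-v\|^2,t)\qquad\text{whenever }\|u-v\|^2\le t\le d(S)^2.
\end{equation}
For $S_0$ the right side is at least $2t^{-\theta}\ge2$. Suppose that (\ref{inv}) holds for $S$ and that $\{a,b\}$ is bisected, so $\ell=d(S)^2$. Then $\psi(a)+\psi(b)\le\Psi(\ell,\ell)=2\ell^{-\theta}$, and hence
\begin{equation}\label{super}
\psi(a)+\psi(b)\le\psi(m)\le2\ell^{-\theta}.
\end{equation}

In the children, only the pairs $m,v$ with $v$ a vertex of $S$ need to be checked. Let $s=\|m-v\|^2$, so that $s\le3\ell/4$ by (\ref{median}). Apply (\ref{inv}) with $t=\ell$ to the pairs $a,v$ and $b,v$. By (\ref{super}), this is also valid when the two vertices of a pair coincide. Since $\Psi$ is affine in its first argument, (\ref{median}) gives
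$$\psi(m)+\psi(v)\le\ell^{-\theta}+\Psi(s+\ell/4,\ell)=\Psi(s,\ell).$$
Now $\Psi(s,t)=s^{-\theta}\Psi(1,t/s)$. The function $\Psi(1,\cdot)$ increases up to $2(\theta+1)/(3\theta)\in(1,4/3)$ and decreases afterwards, and $\Psi(1,1)=\Psi(1,4/3)=2$ by the choice of $\theta$. Since $\ell/s\ge4/3$, it follows that $\Psi(s,\ell)\le\Psi(s,t)$ for all $t\in[s,\ell]$. This proves (\ref{inv}).

Let $\Pi(S)$ be the product of $1/\psi(v)$ over the vertices of $S$. By (\ref{super}), the children $S_1,S_2$ of $S$ satisfy
$$\Pi(S_1)+\Pi(S_2)=\Pi(S)\,\frac{\psi(a)+\psi(b)}{\psi(m)}\le\Pi(S).$$
After any $j$ bisections of simplices of diameter greater than $\delta$, the values of $\Pi$ on the $j+1$ current simplices therefore sum to at most one. By (\ref{super}), each of these values is at least $(2\delta^{-2\theta})^{-(r+1)}$. The bound on $j$ follows.
\end{proof}

\begin{remark}
The product $\Pi$ is borrowed from Farey subdivision, where denominators add and the volume of a simplex is inversely proportional to their product. The correspondence between Farey subdivision and subdivision by averages underlies Minkowski's question mark function and its generalizations, see \cite{BG}. The new ingredient here is (\ref{inv}), which ties the denominators to Euclidean lengths.
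\end{remark}

\begin{remark}\label{maubach}
In $r$ generations, Maubach's cyclic bisection rule \cite{Mau} divides a Kuhn simplex of the unit cube into $2^r$ Kuhn simplices of cubes of side $1/2$. Transport this rule to $S_0$ by an affine map. The coordinate vectors become edges of $S_0$, so after $jr$ generations all diameters are at most $r2^{-j}d(S_0)$. By Lemma \ref{gap}, OSSBBA with this rule needs at most $(2r\,d(S_0)/\sqrt\epsilon)^r$ iterations for $\epsilon\le d(S_0)^2$, whatever the shape of $S_0$.
\end{remark}

\section{Worst-case instances}
\subsection{Schedules}
A \emph{configuration} is a finite family of points in a Euclidean space, not necessarily affinely independent. Suppose that every pair attaining its diameter is ordered as $(u,v)$ in such a way that $u$ belongs to no other such pair. We call $u$ a \emph{mover} and $v$ its \emph{partner}. A \emph{step} replaces every mover $u$ by $(u+v)/2$, after which any points may be dropped. A \emph{schedule} is a finite sequence of steps. A \emph{line} selects one point from each configuration of the schedule. At each step it either stays at a point that is not a mover, or passes from a mover or its partner to their midpoint.

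The next lemma turns lines into simplices. Its treatment of dropped points is the face-lifting idea of \cite[Lemma 3.9]{AKS}, see also \cite{KK}.

\begin{lemma}\label{lift}
Let a schedule start from $K\le r+1$ points in $\mathbb R^r$ and have $N$ lines from an initial point $u_0$ to a final point $u_*$. Put $M=r+1-K$, and let $\tau>0$ be sufficiently small. Let $S_0$ be an $r$-simplex with $M+1$ vertices within $\tau$ of $u_0$ and one vertex within $\tau$ of each other initial point. Then every bisection tree of $S_0$ contains $N^M$ distinct simplices that each have a vertex within $\tau$ of every point of the final configuration.
\end{lemma}
\begin{proof}
Fix an ordered $M$-tuple of the $N$ lines. We descend in the tree and label some vertices by points of the schedule. Every labelled vertex will be within $\tau$ of its label. At the start of each step, a point visited by $j$ lines of the tuple will label exactly $j+1$ vertices. Both properties hold for $S_0$.

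Consider a step, and let $D$ be the diameter of its configuration. For each mover $u$ with partner $v$, form a word as follows. Go in order through the lines of the tuple that pass to $(u+v)/2$, and write $u$ or $v$ according to where the line comes from. Then append one more letter $u$.

While some word is unfinished, look at the edge that the tree bisects next. If it has an unlabelled endpoint, replace such an endpoint, chosen by a fixed rule, and leave the new vertex unlabelled. Otherwise its labels are a mover $u$ and its partner $v$. Indeed, such a pair of labels is present, all other pairs of the configuration are closer than $D$, and by (\ref{median}) a new midpoint is within $\sqrt3D/2$ of every label. As the schedule is finite, one small $\tau$ preserves all these comparisons. In this case read the next letter of the word of $u$, replace the endpoint with that label, and label the new vertex $(u+v)/2$.

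A word ends exactly when the label $u$ disappears, and the label $v$ never disappears. Diameters tend to zero along every branch by Theorem \ref{upper}, so all words are eventually finished. We then erase the labels of the dropped points, and both properties hold again.

The words determine the tuple, as one sees by tracing all lines backwards from $u_*$. The descents for two different tuples thus agree until they read different letters, and then they enter different children. Hence they end at different simplices.
\end{proof}

\subsection{The corner simplex}
\begin{theorem}\label{corner}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. If $e^{-cr}\le\epsilon\le c$, there is a box $G\subset\mathbb R^r_+$ of diameter at most one such that {\rm OSSBBA}, started from the corner simplex, needs at least $\epsilon^{-(1-\eta)r}$ iterations on ${\rm QCQP}(G)$.
\end{theorem}
\begin{proof}
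Call a configuration a \emph{fan} if it consists of a hub $h$ and points $o+b_ie_i$, $i\in I$, where $h-o$ is orthogonal to these $e_i$, and the $b_i$ are distinct numbers in $(0,\|h-o\|)$. Replace the points $o+b_ie_i$ by their midpoints with $h$, in order of decreasing $b_i$. When index $i$ is treated, its squared distance from $h$ is $\|h-o\|^2+b_i^2$, and all other squared distances are smaller. So this is a schedule, and it contracts the fan by $1/2$ about its hub. A contraction of this kind appears in \cite{Mos}.

Let $k\ge2$ be a power of two and let $P\ge1$ satisfy $kP+1\le r$. The corner simplex of $G=\prod_i[0,a_i/r]$ has vertices $0,a_1e_1,\dots,a_re_r$. Take $a_1=1$. Form $P$ blocks of $k$ further indices each, and in block $p$ take distinct numbers $a_i^2\in[(2k)^{-p},2(2k)^{-p})$. The remaining $M=r-1-kP$ numbers $a_i$ will be tiny. The schedule starts from $0$, $e_1$ and the points $a_ie_i$ of the blocks.

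First contract the fan with hub $e_1$. The additional point $0$ is never in a pair attaining the diameter, and it stays in place. Drop $e_1$. What remains is a fan with hub $0$ and $o=e_1/2$, which we contract $j-1$ times, where $j=\lceil\log_2r\rceil$. From now on all points lie in $G$.

For $p=1,\dots,P$, proceed as follows. Contract the fan once and drop its hub. The vectors from $o$ to the remaining points are pairwise orthogonal, so the two longest attain the diameter. Those of block $p$ have distinct squared lengths in $[b,2b)$, where $b=4^{-j}(8k)^{-p}$. Those of later blocks have squared lengths below $b/k$. Merge the points of block $p$ in pairs, longest first, dropping each partner. This leaves $k/2$ orthogonal vectors with distinct squared lengths in $[b/2,b)$. After $\log_2k$ such rounds one point remains, at squared distance at least $b/k$ from $o$. It is the hub of the next fan, and at least $k$ lines lead to it from the previous hub. In the very last step we keep the partner.

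There are at least $k^P$ lines from $0$ to the last midpoint. Scale everything by $r/2$. Since $\sum_ia_i^2<4$ before scaling, $G$ now has diameter at most one. The two final points are at squared distance at least $(8k)^{-P}/(16k)$. Let $P$ be the largest integer for which this number is at least $8\epsilon$.

Apply Lemma \ref{lift} with $u_0=0$. If $\tau$ and the last $M$ numbers $a_i$ are small enough, Lemma \ref{flat} gives $LB<-\epsilon$ for the resulting $k^{PM}$ simplices and for all their ancestors. Since $UB\ge0$, the algorithm bisects all of them.

Finally, choose $k$ with $\ln k/\ln(8k)\ge1-\eta/3$. For small $c$, the inequality $\epsilon\le c$ gives $k^P\ge\epsilon^{-(1-2\eta/3)}$, and $\epsilon\ge e^{-cr}$ gives $kP+1\le\eta r/3$. Hence $k^{PM}\ge\epsilon^{-(1-\eta)r}$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 4]{ZGLH} has the volume of $G$ as a factor, and it tends to zero with the last $M$ numbers $a_i$. It therefore fails on these instances. Theorem \ref{corner} also shows that the exponent cannot be halved by using Lemma \ref{gap}. At $\epsilon=e^{-cr}$, the rule of Remark \ref{maubach} solves the same instances in $\epsilon^{-(1/2+o(1))r}$ iterations, because $d(S_0)\le r$.
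\end{remark}

\subsection{Midpoint trees with many leaves}
In the last proof, each round of merging doubled the number of lines and halved the squared lengths. Merging orthogonal vectors of unequal squared lengths $\alpha,\alpha'$ is slightly better, because $(1/\alpha+1/\alpha')(\alpha+\alpha')/4>1$. Among orthogonal vectors, however, it is always the two longest that are merged. We overcome this with one extra coordinate of alternating sign. Below, $\cos(u,v)=u^Tv/(\|u\|\|v\|)$, and a \emph{new} direction is one orthogonal to all vectors used so far.

\begin{lemma}\label{tree}
For every $\iota>0$ there is $\eta>0$ such that, for arbitrarily large $R$, there is a finite binary tree of vectors in which each inner node is the midpoint of its two children and the following hold. Put $D(u)=\|u-u^*\|^2$ if $u$ has the sibling $u^*$, and $D(u)=2\|u\|^2$ for the root.
\begin{itemize}
\item[\rm(a)] $\big|\|u\|^2/D(u)-\frac12\big|\le\iota$, and $-\iota\le\cos(u,v)\le0.8$ for distinct nodes. Every child is at least $1.3$ times as long as its parent.
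\item[\rm(b)] $\|u-v\|^2<\max\{D(u),D(v)\}$ unless $u$ and $v$ are siblings.
\item[\rm(c)] The longest node is $R$ times as long as the root, and there are at least $R^{2+\eta}$ leaves.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Parameters.} Let $k$ be a large even integer. Asymptotic notation refers to $k\to\infty$ and is uniform in the size of the tree. Put $g=k^{-5/2}$ and $\beta=(1-g)/2$, and take $\rho\in(0,1)$ and $\sigma>1$ with
\begin{equation}\label{roots}
4\rho^k=1+\rho-2g\sqrt\rho,\qquad\sigma^k=1+\sigma.
\end{equation}
Then $\rho^k\to1/2$ and $\Delta:=1/\rho-1\sim(\ln2)/k$.

For $L>0$ let $\zeta=(\rho\beta^{1/L})^{1/2}$ and $F=\zeta^k-(1-\zeta)/2$. The function $F$ increases with $L$. It is negative at $L=k/\ln^2k$ and positive at $L=k$. Let $L$ be the integer part of its zero. Between $L$ and this zero we have $\zeta^k\le(1-\zeta)/2=O(1/L)$, so the derivative of $F$ is $O(k/L^3)$ there. Consequently
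\begin{equation}\label{small}
k/\ln^2k-1\le L<k,\qquad\zeta^k=o(1),\qquad|F|/k=O(L^{-3})=o(g).
\end{equation}
Let $\xi_i=(-\zeta)^{i+1}\sqrt\Delta/(1+\zeta)$. Then $\xi_0^2\le\Delta/4$ and
\begin{equation}\label{xi}
(\xi_i-\xi_{i+1})^2=\beta^{(i+1)/L}(\rho^i-\rho^{i+1}),\qquad
\xi_{i+k}=\tfrac12(\xi_i+\xi_{i+1})+F\xi_i.
\end{equation}

\emph{The tree.} Each node $u$ has a type $(i,j)$, and we put $\alpha_u=\rho^i\beta^j$ and $\xi_u=\xi_i$. The leaves have the types $(i,0)$ with $0\le i<k$. The other types are produced in a sequence of stages, grouped into periods $j=0,1,\dots$. Period $j$ consists, in this order, of the stages
\begin{align}
(i,j),\ (i,j)&\ \longrightarrow\ (i,j+1),&&i=jL,\dots,jL+k-1,\label{self}\\
(i,j+1),\ (i+1,j+1)&\ \longrightarrow\ (i+k,j+1),&&i=jL,\dots,jL+L-1,\label{cross}
\end{align}
with the children on the left and the parent on the right. No type is produced twice, and every type on the left is a leaf type or has been produced earlier. So a root of type $(PL,P)$ determines a finite tree.

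\emph{The vectors.} We define $u=(n_u,t_u)$, with $\|n_u\|^2=\alpha_u$ and $t_u\in\mathbb R$, from the root downwards. By (\ref{roots}) and the choice of $\beta$, the children $u,u^*$ of any node $m$ satisfy $4\alpha_m=\alpha_u+\alpha_{u^*}-2g\sqrt{\alpha_u\alpha_{u^*}}$. We can therefore choose $n_u,n_{u^*}$ in the plane spanned by $n_m$ and a new direction, with midpoint $n_m$ and $\cos(n_u,n_{u^*})=-g$.

Then $\cos(n_u,n_m)=2^{-1/2}+o(1)<3/4$. Moreover, $\cos(n_u,n_v)=\cos(n_u,n_m)\cos(n_m,n_v)$ whenever $v$ is not a proper descendant of $m$. Hence
\begin{equation}\label{cos}
-\tfrac34g\le\cos(n_u,n_v)\le\tfrac34\qquad\text{for distinct nodes that are not siblings.}
\end{equation}

Put $t_u=\xi_u+\gamma_u$, where $\gamma_u=0$ at the root. In (\ref{self}) both children inherit $\gamma_m$, and in (\ref{cross}) both receive $\gamma_m+F\xi_i$. By (\ref{xi}), every parent is the midpoint of its children. On the path from a node of type $(i,j)$ to the root, the indices of the stages (\ref{cross}) are at least $i-1$ and increase by at least $k-1$ each time. Thus $\gamma_u=O(|F\xi_u|)$. Since $\xi_u^2=O(\alpha_u/k)$, property (a) holds for large $k$.

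\emph{Proof of (b).} Call a node \emph{present} at a stage if it is a leaf or was produced earlier, and its parent is produced at this stage or later. Of the two nodes in (b), let $u$ be one that is merged first, and consider the stage at which this happens. We show that $\|u-v\|^2<D(u)$ for every present $v\ne u^*$. This suffices, because a node produced at this stage or later is a proper convex combination of at least two present nodes.

Passing from $(i,j)$ to $(i+L,j+1)$ multiplies both $\alpha$ and $\xi^2$ by $\beta\rho^L$. We may therefore work in period $0$, where all $\alpha_v$ lie in $[1/10,1]$. Put $E(u,v)=\alpha_u+\alpha_v+(\xi_u-\xi_v)^2$, and let $\alpha$ be the largest $\alpha_v$ among present nodes. The merged nodes have $\alpha_u,\alpha_{u^*}\ge\rho\alpha$. By (\ref{small}) and (\ref{cos}),
$$D(u)\ge E(u,u^*)+2g\alpha-o(g),\qquad\|u-v\|^2\le E(u,v)+\tfrac32g\alpha+o(g).$$
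It remains to prove that $E(u,v)\le E(u,u^*)+o(g)$.

At stage $i$ of (\ref{cross}), the present types are $(l,1)$ with $l\ge i$. If $u$ and $v$ have different types, then $\alpha_u+\alpha_v\le\alpha_u+\alpha_{u^*}$ and $|\xi_u-\xi_v|\le|\xi_i|+|\xi_{i+1}|=|\xi_i-\xi_{i+1}|$. If they have the same type, then $E(u,v)\le2\beta\rho^i\le E(u,u^*)$ by (\ref{xi}), because $i+1\le L$.

At stage $i$ of (\ref{self}), we have $E(u,u^*)=2\rho^i$. The present types are $(l,0)$ with $l\ge i$ and $(l,1)$ with $l<i$. The case $l=i$ is trivial. For $l>i$, (\ref{xi}) gives $(\xi_i-\xi_l)^2\le(\xi_i-\xi_{i+1})^2\le\rho^i-\rho^l$, as required. For $0\le l<i<k$ we need
$$(\xi_i-\xi_l)^2\le\rho^i-\beta\rho^l+o(g).$$
By (\ref{roots}), $\rho^{k-1}-\beta=\Delta/4+O(g/k)$. There are three cases.
\begin{itemize}
\item If $i\le k-3$, the right side is at least $(5/4-o(1))\Delta$, and the left side is at most $4\xi_0^2\le\Delta$.
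\item If $i\ge k-2$ and $(i,l)\ne(k-1,0)$, the right side is at least $(3/4-o(1))\Delta$. The left side is at most $(1/4+o(1))\Delta$, because $\zeta^k=o(1)$.
\item If $(i,l)=(k-1,0)$, then (\ref{xi}) at the index $-1$ gives $(\xi_{k-1}-\xi_0)^2=\Delta/4+O(|F|/k)=\Delta/4+o(g)$.
\end{itemize}

\emph{Proof of (c).} By induction and (\ref{roots}), a node of type $(i,j)$ has at least $2^j\sigma^{i-k}$ leaves below it. So the tree has at least $\sigma^{-k}(2\sigma^L)^P$ leaves, while $R^2$ is of order $(\beta\rho^L)^{-P}$. As $P$ is arbitrary, it suffices to show that $2\sigma^L\beta\rho^L=(1-g)(\sigma\rho)^L>1$. From (\ref{roots}) and $\ln\sigma>(\ln2)/k$,
$$\sigma^{k-1/2}=2\cosh\big(\tfrac12\ln\sigma\big)\ge2\Big(1+\frac{0.06}{k^2}\Big),\qquad\rho^{k-1/2}\ge\frac{1-g}2.$$
Hence $(\sigma\rho)^L\ge\exp(L/(20k^3))$ for large $k$. Since $g=o(L/k^3)$ by (\ref{small}), the proof is complete.
\end{proof}

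\subsection{General initial simplices}
To keep $r$ fixed as $\epsilon\to0$, we must run the tree repeatedly with a fixed number of points. We do this by steering the used partners to the starting positions of the next run. The steering is done by segments that pass through the origin and reproduce themselves under bisection.

\begin{lemma}\label{periodic}
There are $\eta_1>0$, $\omega\in(0,1)$, a configuration $\mathcal K$, a point $h\in\mathcal K$, and a schedule from $\mathcal K$ to $\omega\mathcal K$ with at least $\omega^{-2(1+\eta_1)}$ lines from $h$ to $\omega h$.
\end{lemma}
\begin{proof}
We construct a family of points in which every $u$ has a partner $\pi(u)$, a successor $u^+=(u+\pi(u))/2$ and a \emph{level} $\ell(u)=\|u-\pi(u)\|^2$. The family consists of finitely many points and their \emph{copies} under multiplication by $\omega^j$, $j\in\mathbb Z$, and $\pi$ commutes with this multiplication. The map $u\mapsto u^+$ will be a bijection, with inverse $u\mapsto u^-$, and
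\begin{itemize}
\item[(S1)] $\ell(u^+)<\ell(u)$ and $\ell(\pi(u))<\ell(u)<\ell(\pi(u)^-)$;
\item[(S2)] $\|u-v\|^2<\max\{\ell(u),\ell(v)\}$ unless one of $u,v$ is the partner of the other.
\end{itemize}
For each level $t$ that occurs, let $\mathcal K_t=\{u:\ell(u)\le t<\ell(u^-)\}$. This configuration is finite. By (S1) and (S2), its diameter is attained exactly by the pairs $(u,\pi(u))$ with $\ell(u)=t$, and one step leads to the configuration of the next lower level. Thus a schedule leads from $\mathcal K_t$ to $\mathcal K_{\omega^2t}=\omega\mathcal K_t$.

\emph{Constants.} Let $\vartheta=\pi/80$ and $s=17/(72\cos\vartheta)$, and let $\iota>0$ be a sufficiently small absolute constant. The intervals $[s^{40J},((1+\iota)s)^{40J}]$, $J\ge3$, overlap for large $J$, so they cover some interval $(0,c]$ with $c\le1/10$. Take a tree from Lemma \ref{tree}, with $N$ leaves and root $o$, scaled so that its longest node has length $c/2$. Let $\omega$ be a power of $1/4$ with $c\|o\|/8<\omega\le c\|o\|/2$. Then $1/\omega<16R/c^2$, so for large $R$ we have $N\ge\omega^{-2(1+\eta_1)}$ with $\eta_1=\eta/4$. Finally, let $\gamma\in(0,\iota)$ be small depending on the tree.

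\emph{Base points.} Take vectors $h,a_1,\dots,a_N$ in new directions, with $\|h\|^2=1+\gamma$ and $\|a_l\|=1$. Put $\pi(a_l)=h$ and $b_l=a_l^+$. The base points are $h$, the $a_l$, the $b_l$ and the nodes of the tree. In each pair of siblings, make the second the partner of the first.

The base points that have no partner yet are called \emph{sources}. We prescribe their levels and assign a \emph{target} to each:
\begin{center}
\begin{tabular}{lll}
source&level&target\\\hline
$b_l$&$2\|b_l\|^2$&the $l$th leaf\\
$o$&$2\|o\|^2$&$\omega h$\\
$h$&$2$&$\omega a_N$\\
the $N-1$ second siblings $u$&$(1-\gamma)D(u)$&$\omega a_1,\dots,\omega a_{N-1}$
\end{tabular}
\end{center}
Every target is orthogonal to its source and at most $c$ times as long. All base points satisfy $|\|u\|^2/\ell(u)-1/2|\le2\iota$.

\emph{Relay points.} Join each source to its target by a chain of vectors. Their directions run, in angular steps of $\vartheta$, along $J\ge3$ quarter circles, from the source through $J-1$ new directions to the target. By the choice of $c$, we can take $J$ so that the ratio of consecutive lengths always lies in $[s,(1+\iota)s]$. The interior points of the chains are the relay points, and we prescribe their levels by $\|u\|^2/\ell(u)=1/2-4\iota$. By Lemma \ref{tree}(a), any two base or relay points that are not copies of each other satisfy
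\begin{equation}\label{angles}
-\iota\le\cos(u,v)\le\cos\vartheta.
\end{equation}

\emph{Anchors.} A \emph{link} is a pair $p,p'$ of consecutive points of a chain. For each link, take a vector $w$ in a new direction and a number $\kappa$ such that $z=-\kappa p+w$ satisfies
$$\|z\|^2=\tfrac49(1-\gamma)\ell(p),\qquad\|p-z\|^2=\ell(p).$$
Put $z'=p+z-4p'$. The anchors of the link are $z_i=(-\frac12)^iz$ and $z_i'=(-\frac12)^iz'$ for $i\in\mathbb Z$. Define $\pi(z_i)=z_{i+1}$, so that $z_i^+=z_{i+2}$ and $\ell(z_i)=\frac94\|z_i\|^2$, and do the same for the $z_i'$. Since $\omega$ is a power of $1/4$, the same anchors serve all copies of the link. Define
$$\pi(p)=z,\qquad m=p^+=\tfrac12(p+z),\qquad\pi(m)=z_1'.$$
Then $m^+=p'$. We call $m$ a \emph{link midpoint}. Every point now has exactly one successor and one predecessor.

Scale a link so that $\ell(p)=648$, and put $T=17\tan\vartheta=0.667\ldots$ In a suitable orthonormal basis, and up to errors $O(\iota)$,
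\begin{equation}\label{coord}
\begin{gathered}
p=(18,0,0),\qquad p'=\tfrac14(17,T,0),\qquad m=\tfrac12(17,0,\sqrt{287}),\\
z=(-1,0,\sqrt{287}),\qquad z'=(0,-T,\sqrt{287}).
\end{gathered}
\end{equation}
In particular, $\kappa$ and $w$ exist. Up to the same errors, $\|m\|^2=144$, $\ell(m)=359.3\ldots$ and $\ell(p')=36.1\ldots$

\emph{Proof of (S1).} For anchors, sources, relay points and link midpoints, (S1) follows from (\ref{coord}) and $\ell(z)=(1-\gamma)\ell(p)$. Furthermore, $\ell(u^-)>9\ell(u)$ for every target, and $\ell(u^-)>1.5D(u)$ for every inner node of the tree by Lemma \ref{tree}(a). This gives (S1) for the $a_l$ and for the first siblings.

\emph{Proof of (S2).} If $\|u\|^2\le A\ell(u)$, $\|v\|^2\le B\ell(v)$ and $\cos(u,v)\ge-\chi$ with $\chi\ge0$, then
\begin{equation}\label{basic}
\|u-v\|^2\le\big(A+B+2\chi\sqrt{AB}\big)\max\{\ell(u),\ell(v)\}.
\end{equation}
We distinguish five cases, with copies included throughout.

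(i) \emph{Two base points.} Within one copy of the tree, use Lemma \ref{tree}(b) and the smallness of $\gamma$. Within one copy of $\{h,a_l,b_l:1\le l\le N\}$, the check is immediate, the closest case being $\|a_l-a_j\|^2=2<2+\gamma$. Otherwise one point, say $u$, is at least ten times as long as the other, and $\|u-v\|^2\le1.21\|u\|^2<\ell(u)$.

(ii) \emph{Any other two points that are not anchors.} Here $A+B\le1-2\iota$. A link midpoint is a positive combination of $p$ and $w$, so (\ref{angles}) allows $\chi=\iota$. The factor in (\ref{basic}) is at most $(1-2\iota)(1+\iota)<1$.

(iii) \emph{An anchor and a base or relay point $u$.} Here $A=1/2+O(\iota)$ and $B=4/9$, and $u$ is orthogonal to $w$. By (\ref{coord}), the factor in (\ref{basic}) is at most $(17+0.7)/18+O(\iota)$ for $z_i'$, and at most $(17+|\cos(u,p)|)/18+O(\iota)$ for $z_i$. By (\ref{angles}), this settles all pairs except $z_i$ with a copy of $p$, which we may take to be $p$ itself. The anchor $z_0$ is the partner of $p$. For $i\ne0$ the levels of $p$ and $z_i$ differ by a factor greater than $3$, so $A$ or $B$ may be divided by $3$ in (\ref{basic}).

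(iv) \emph{An anchor, and an anchor or link midpoint of a different link.} Here $A+B\le8/9$, and (\ref{coord}) allows $\chi=0.06$. The factor is below $0.95$.

(v) \emph{An anchor, and an anchor or link midpoint of the same link.} If $v$ is an anchor and $\|u\|<\|v\|/2$, then $\|u-v\|^2<\frac94\|v\|^2=\ell(v)$. This covers anchors whose indices differ by at least two, and $m$ together with an anchor of negative index. Anchors of index at least two are within $12+17/4+O(\iota)<\sqrt{\ell(m)}$ of $m$. The points $m,z,z'$ have positive inner products, so (\ref{basic}) applies to them with $\chi=0$. Up to scaling, three pairs remain, and (\ref{coord}) gives
\begin{align*}
\|m-z_1\|^2&=351<\ell(m),\\
\|z-z_1'\|^2&=\tfrac94\cdot287+1+\tfrac14T^2<\tfrac94\cdot288=\ell(z),\\
\|z'-z_1\|^2&=\tfrac94\cdot287+\tfrac14+T^2<\tfrac94(287+T^2)=\ell(z').
\end{align*}
These strict inequalities survive the errors $O(\iota)$.

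Now take $\mathcal K=\mathcal K_{2+\gamma}$, which contains $h$. For each $l$, a line passes from $h$ to $b_l$, along a chain to the $l$th leaf, through the tree to $o$, and along a chain to $\omega h$. This gives $N$ lines.
\end{proof}

\begin{theorem}\label{general}
There are absolute constants $\eta_0,\epsilon_0>0$ and $r_0$ such that, for all $r\ge r_0$ and $0<\epsilon\le\epsilon_0$, some $r$-simplex $S_0$ of diameter at most one has the following properties. Every bisection tree of $S_0$ has at least $\epsilon^{-(1+\eta_0)r}$ simplices of diameter greater than $\sqrt\epsilon$. Moreover, {\rm OSSBBA} started from $S_0=C\mathcal X$ needs at least $\epsilon^{-(1+\eta_0)r}$ iterations on ${\rm QCQP}(S_0)$.
\end{theorem}
\begin{proof}
Scale the configuration $\mathcal K$ of Lemma \ref{periodic} to diameter $1/2$, and let $K$ be its number of points. For $r\ge K$ it embeds isometrically in $\mathbb R^r$. Let $P$ be the largest integer with $\omega^{2P}\ge32\epsilon$, and repeat the schedule $P$ times. The final configuration contains two points at squared distance at least $8\epsilon$.

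Take $S_0$ as in Lemma \ref{lift} with $u_0=h$ and $\tau$ small, and translate it into $\mathbb R^r_+$. The lemma provides at least
$$\omega^{-2P(1+\eta_1)(r+1-K)}\ge\Big(\frac{\omega^2}{32\epsilon}\Big)^{(1+\eta_1)(r+1-K)}$$
simplices of squared diameter greater than $4\epsilon$. By Lemma \ref{flat} with $\tau=0$, they and their ancestors have $LB<-\epsilon$, so the algorithm bisects all of them. Since $K$, $\omega$ and $\eta_1$ are absolute constants, the claim follows with $\eta_0=\eta_1/2$.
\end{proof}

\begin{remark}
For $r\ge r_0$, there is consequently no constant $C_r$ such that $C_r(d(S_0)^2/\epsilon)^r$ bounds the number of iterations for all initial simplices. By Remark \ref{maubach}, the cyclic rule satisfies such a bound even with the exponent $r/2$.
\end{remark}

\section{Conclusions}
We have studied the worst-case number of iterations of OSSBBA. Its relaxation is strong enough for $O(\epsilon^{-r/2})$ iterations, and a cyclic bisection rule attains this order. With longest-edge bisection and large $r$, the exponent of $1/\epsilon$ over all initial simplices lies between $(1+\eta_0)r$ and $1.41(r+1)$.

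The exact exponent is not determined here, and the constant $\eta_0$ given by our proof is very small. Our instances are very flat and depend on $\epsilon$, so the lower bounds describe the worst case rather than the asymptotic behaviour of one fixed instance. For the corner simplex, the lower bound is proved only for $\epsilon\ge e^{-cr}$ and with the exponent $(1-\eta)r$. It remains open whether this simplex can also lead to an exponent above $r$.

\begin{thebibliography}{99}
\bibitem{AKS} Adiprasito, K.A., Kalmanovich, D., Solomon, Y.: Degenerating orbits of the Longest Edge Bisection process. arXiv:2609.08846 (2026)
\bibitem{Adl} Adler, A.: On the bisection method for triangles. Math. Comp. 40, 571--574 (1983)
\bibitem{Apa} Aparicio, G., Casado, L.G., Hendrix, E.M.T., G.-T\'oth, B., Garc\'\i a, I.: On the minimum number of simplex shapes in longest edge bisection refinement of a regular $n$-simplex. Informatica 26, 17--32 (2015)
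\bibitem{BG} Beaver, O.R., Garrity, T.: A two-dimensional Minkowski $?(x)$ function. J. Number Theory 107, 105--134 (2004)
\bibitem{Kea} Kearfott, R.B.: A proof of convergence and an error bound for the method of bisection in $\mathbb R^n$. Math. Comp. 32, 1147--1153 (1978)
\bibitem{Kor} Korotov, S.: The longest-edge bisection algorithm may produce degenerating tetrahedra. arXiv:2608.23139 (2026)
\bibitem{KK} Korotov, S., K\v r\'\i\v zek, M.: The longest-edge bisection algorithm may produce degenerating simplices in higher dimensions. arXiv:2611.37122 (2026)
\bibitem{Luo} Luo, H., Bai, X., Lim, G., Peng, J.: New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation. Math. Program. Comput. 11, 119--171 (2019)
\bibitem{Mau} Maubach, J.M.: Local bisection refinement for $n$-simplicial grids generated by reflection. SIAM J. Sci. Comput. 16, 210--227 (1995)
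\bibitem{Mos} Moshagen, T.: Global solver based on the Sperner lemma and Mazurkewicz--Knaster--Kuratowski-lemma based proof of the Brouwer fixed-point theorem. ZAMM 106, e70321 (2026)
\bibitem{PV} Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1, 15--22 (1991)
\bibitem{Sal} Salmer\'on, J.M.G., Aparicio, G., Casado, L.G., Garc\'\i a, I., Hendrix, E.M.T., G.-T\'oth, B.: Generating a smallest binary tree by proper selection of the longest edges to bisect in a unit simplex refinement. J. Comb. Optim. 33, 389--402 (2017)
\bibitem{Sty} Stynes, M.: On faster convergence of the bisection method for all triangles. Math. Comp. 35, 1195--1201 (1980)
\bibitem{Vav} Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. 57, 279--311 (1992)
\bibitem{ZGLH} Zhang, B., Gao, Y., Liu, X., Huang, X.: A new global optimization method based on simplex branching for solving a class of non-convex QCQP problems. arXiv:2312.16216 (2023)
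\end{thebibliography}

\end{document}
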